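\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calW}{\mathcal{W}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbE}{\mathbb{E}}

\begin{document}
\title{A dichotomy for polynomial-time probabilistic reasoning\\
with lossy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reasoning directly from incomplete examples avoids the need to learn a model
of their distribution. Known methods of this kind give sufficient conditions
for answering a query. We determine exactly which queries can be answered when
the distribution is arbitrary and each recorded fact is lost independently at
a known rate. Call a fact \emph{critical} in a record if deleting it changes
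the value of the query. If the number of critical facts is bounded, then for
every constant loss rate below one, the probability of the query can be
estimated to within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ examples,
regardless of their size. Every other Boolean query requires
$\exp(\Omega(n^{1/6}))$ examples on records of at most $n$ facts, for
infinitely many $n$. For relational queries we also identify the logic on the
tractable side. A relational query can be answered in polynomial time if and
only if it is a Boolean combination of conjunctive queries with inequalities.
The classification is unconditional, and it covers all Boolean queries,
including those that are not first-order or even computable.
\end{abstract}

\section{Introduction}
Records leave things out. A hospital's files list the prescriptions that
someone entered, and a knowledge base lists the relationships that an
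extractor happened to find. When a fact is absent, we usually cannot tell
whether it never held or was simply lost. Our questions, however, concern the
situation before the loss. We may ask how often a ward has a patient taking
two drugs that interact, or how often every patient with some diagnosis
receives some treatment. Evaluating such a query on the surviving facts gives
a biased answer, and collecting more records does not remove the bias.

The usual remedy is to fit a probabilistic model and reason about the model.
This requires the distribution to belong to a family that we can learn. Juba
(2018) proposed to skip that step. His algorithm answers queries in a
sum-of-squares probability logic directly from partial examples, in polynomial
time, and assumes nothing about the distribution. He also pointed out two
limitations: the marginals it infers involve only a constant number of
variables, and the logic is propositional. It is natural to ask how far such
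limitations can be overcome by \emph{any} method that does without a model.

In this work we settle this question for independent loss. The answer depends
on one parameter, the largest number of facts in a record whose individual
deletion changes the value of the query. First, \emph{we show that if this
parameter is bounded then a number of examples independent of the record size
suffices, and otherwise $\exp(n^{\Omega(1)})$ examples are needed for
infinitely many record sizes $n$}. A single simple algorithm handles every
query on the tractable side. Second, \emph{we show that a relational query is
on the tractable side exactly when it is a Boolean combination of conjunctive
queries with inequalities}. In particular, the first of our two questions
about the ward can be answered in polynomial time under every distribution,
and the second cannot.

\subsection{Relationship to Other Work}
Reasoning from examples without an explicit model goes back to Khardon and
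Roth (1997), and was developed for masked examples by Juba (2013a; 2018).
Relational versions were given by Belle and Juba (2019), Ge et al.\ (2026),
and Ge and Juba (2026). These works allow general masking processes, and
certify conclusions that follow from knowledge that can be checked on the
partial examples. We use the independence of the loss to obtain two-sided
estimates, and our lower bounds apply to all methods. Independent loss was
studied in learning theory by Decatur and Gennaro (1995). Goel, Kane, and
Klivans (2019) showed that Ising models can be learned despite it.

The closest statistical work is on lossy population recovery (Dvir et al.\
2012). There one estimates the probability of a single conjunction under an
arbitrary distribution on strings whose bits are erased at random. Moitra and
Saks (2013) gave a polynomial-time algorithm for every erasure rate. Sharp,
dimension-free bounds were obtained by Polyanskiy, Suresh, and Wu (2017) and
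by De, O'Donnell, and Servedio (2017). In our terms these results concern the
query ``some literal is observed to be false,'' which has at most one critical
fact. Like those works, we rely on extrapolation in the loss rate. The device
of adding noise and extrapolating back is due to Cook and Stefanski (1994).
Our contribution is to determine for which queries anything of the kind can
succeed. Our classification resembles the dichotomies for probabilistic
databases (Dalvi and Suciu 2012; Amarilli and Ceylan 2020). In those, a
product distribution is given and the obstacle is computational. Here the
distribution is unknown and the obstacle is statistical.

Critical facts are known as counterfactual causes in database theory (Meliou
et al.\ 2010). Their number is a one-directional version of the sensitivity of
a Boolean function. Gopalan et al.\ (2016b) proved a switching lemma for
functions of low ordinary sensitivity, and by the theorem of Huang (2019) such
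functions have shallow decision trees. These results do not apply to our
parameter, which is $1$ for a disjunction of any length. Knop et al.\ (2021)
studied a one-directional version of \emph{block} sensitivity, and used it to
find variables that lie in many monomials. We use a similar recursion, but we
start from a hypothesis about single facts. We bridge the gap using spread
distributions (Alweiss et al.\ 2021) and a second moment computation in the
style of Mossel et al.\ (2022).

\section{Queries on Lossy Examples}

\subsection{Records and Loss}
Fix a countable set of \emph{facts}. Let $\calW$ be a nonempty family of
finite sets of facts, called \emph{records}, that is closed under taking
subsets. A \emph{query} is a function $f:\calW\to[0,1]$, and it is
\emph{Boolean} if its values lie in $\{0,1\}$. We write $S-v$ and $S+v$ for
deleting and adding a single fact.

\begin{definition}[Lossy examples]
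For a record $S$, let $S_t$ be the random subset that keeps each fact of $S$
independently with probability $t$. A \emph{lossy example} from a distribution
$D$ on $\calW$ is obtained by drawing $S$ from $D$ and reporting $S_p$.
\end{definition}

The retention rate $p\in(0,1)$ is known, $D$ is unknown, and we wish to
estimate $\bbE_D[f]$. We have two settings in mind.

In the \emph{propositional} setting, a fact is an attribute together with a
value, and a record is a partial example. Then $D$ may result from any
distribution on complete examples and any masking process in the sense of
Michael (2010), including one that depends on the hidden values. The
independent loss acts afterwards. The query may be the verdict of any
reasoning procedure on a partial example.

In the \emph{relational} setting, there are finitely many relation symbols of
arity at most $r$, where $r\geq1$, and a countably infinite set of
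\emph{names}. Finitely many of the names are \emph{constants}. A fact is a
ground atom. A \emph{renaming} is a permutation of the names that fixes the
constants, and a query is \emph{relational} if both $\calW$ and $f$ are
invariant under renamings. Observed negative literals can be included by
giving each relation a second symbol and omitting contradictory records from
$\calW$.

\begin{definition}[Patterns]
For a finite set of relational facts $P$, the \emph{pattern query} of $P$ is
true on $S$ if $S$ contains the image of $P$ under some renaming.
\end{definition}

A pattern query is a conjunctive query with inequalities: it asserts that
there exist distinct non-constant names satisfying a list of atoms.
Conversely, by splitting into cases according to which terms are equal, every
conjunctive query with inequalities is a finite disjunction of pattern
queries.

\subsection{Critical Facts}
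\begin{definition}[Deletion sensitivity]
A fact $v\in S$ is \emph{critical} in $S$ if $f(S-v)\neq f(S)$. The
\emph{deletion sensitivity} $s(f)$ is the supremum over $S\in\calW$ of the
number of critical facts in $S$.
\end{definition}

If $s(f)=0$ then $f$ is constant, so we take all upper bounds $s$ on $s(f)$ to
be positive integers. The deletion sensitivity of a function of several
queries is at most the sum of theirs.

For a monotone Boolean query, $s(f)$ is the supremum of the sizes of the
minimal true records. Indeed, a critical fact of $S$ lies in every true subset
of $S$, and every fact of a minimal true record is critical. So the pattern
query of $P$ has deletion sensitivity at most $|P|$. For a $k$-CNF of any
length, ``some clause is observed to be false'' has deletion sensitivity at
most $k$. (Juba (2013b, footnote 7) noted the difficulty of correcting the
probability of such an event for masking.) For the query ``a given system has
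a degree-$d$ sum-of-squares refutation once the partial example is
substituted,'' $s(f)$ is the largest size of a minimal set of observations
that yields a refutation.

Queries that are not monotone can have few critical facts without having small
explanations. Fix a tournament, let the facts be its vertices, and let
$f(S)=1$ if some member of $S$ beats all the others. If $S$ has such a winner,
only the winner can be critical. Otherwise, each critical fact is the only
member of $S$ that beats some other member. At most three members lose exactly
once, since four of them would play six games among themselves. Hence
$s(f)\leq3$. Now, for every $k$ there is a tournament in which any $k$
vertices are all beaten by a single vertex (Erd\H{o}s 1963). Its vertex set
has no winner, yet any $k$ vertices extend to a set that has one. So the value
of $f$ is not fixed by retaining any bounded number of facts, as it would be
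for a combination of boundedly many monotone queries of bounded deletion
sensitivity.

We can now state the main result.

\begin{theorem}[Dichotomy]\label{main}
There is an absolute constant $C$ such that the following holds for every
Boolean query $f$ and every $p\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose $s(f)\leq s<\infty$. For all $\epsilon,\delta\in(0,1/2]$
and every $D$, we can estimate $\bbE_D[f]$ to within $\epsilon$ with
probability $1-\delta$ from at most
\[
(1/\epsilon)^{Cp^{-Cs}}\ln(2/\delta)
\]
lossy examples, evaluating $f$ once per example.
\item[(ii)] Suppose $s(f)=\infty$. For every $\epsilon<1/2$ there are $c>0$
and records $S$ of arbitrarily large size $n$ with the following property. Any
estimator that has error at most $\epsilon$ with probability $2/3$, for all
distributions on the subsets of $S$, uses at least $\exp(cn^{1/6})$ lossy
examples.
\item[(iii)] If $f$ is relational, then $s(f)<\infty$ if and only if $f$ is a
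Boolean combination of finitely many pattern queries.
\end{enumerate}
\end{theorem}

A fixed pattern query can be evaluated in polynomial time, and a record of $n$
facts mentions at most $rn$ names. Thus, for any fixed rational $p$, a
relational Boolean query can be answered in time polynomial in $1/\epsilon$
and the number of names exactly when it has the form in (iii).

\section{The Expressive Strength of Queries With Few Critical Facts}
We first show that a bound on the effect of single deletions controls the
joint effect of many deletions. This drives both the algorithm and the
relational classification.

\subsection{The Effect of Many Deletions}
Fix a query $f$ with $s(f)\leq s$. For $R\subseteq S\in\calW$, define
\begin{equation}\label{coefficients}
c_S(R)=\sum_{X\subseteq R}(-1)^{|R\setminus X|}f(S\setminus X),
\qquad\text{so that}\qquad
f(S\setminus X)=\sum_{R\subseteq X}c_S(R).
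\end{equation}
These are the coefficients of $f$ as a multilinear polynomial in the
indicators of the deleted facts. Call $B\subseteq S$ a \emph{block} of $S$ if
$f(S\setminus B)\neq f(S)$. Blocks are nonempty, and minimal blocks may be
arbitrarily large. The next lemma says that they nevertheless cannot be spread
thinly over $S$. The idea is that a minimal block can be recognized even after
it has been hidden among random deletions.

\begin{lemma}\label{spread}
For every distribution $\pi$ on the minimal blocks of $S$, there is a nonempty
$A\subseteq S$ with $\Pr_{B\sim\pi}[A\subseteq B]>(800s)^{-|A|}$.
\end{lemma}
\begin{proof}
Put $q=1/(12s)$. We first observe that if some designated facts of a record
are each deleted independently with probability $q$, then the value of $f$
changes with probability at most $sq$. To see this, delete each designated
fact at an independent exponential time of rate $1$, and stop at time
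$-\ln(1-q)$. The value changes only when a currently critical fact is deleted,
and this occurs at rate at most $s$. So with probability at least
$(1-q)^s\geq1-sq$, it never changes.

Let $g(X)=f(S\setminus X)$. Let $Y\subseteq S$ contain each fact independently
with probability $q$, and put
\[
N(Y)=\{v\in Y: g(Y-v)\neq g(Y)\}.
\]
Say that $Y$ \emph{exposes} a minimal block $B$ if
$N(Y)\subseteq B\subseteq Y$ and $|N(Y)|\geq|B|/2$. We claim that
\begin{equation}\label{expose}
\Pr[Y\text{ exposes }B\mid B\subseteq Y]\geq 1/2.
\end{equation}
Under this conditioning, $Y=B\cup Z$ for a $q$-random subset $Z$ of
$S\setminus B$. For $v\in B$, minimality gives
$g(B-v)=g(\emptyset)\neq g(B)$. By our observation, adding $Z$ to $B$ or to
$B-v$ changes the value of $g$ with probability at most $sq$ each. Thus
$v\notin N(Y)$ with probability at most $1/6$. By Markov's inequality, $N(Y)$
misses more than half of $B$ with probability at most $1/3$.

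For $v\in S\setminus B$, the event
$g(Y\cup\{v\})\neq g(Y\setminus\{v\})$ is independent of whether $v\in Y$.
Therefore, still under the conditioning,
\[
\bbE|N(Y)\setminus B|
=\frac{q}{1-q}\sum_{v\in S\setminus B}
\Pr[v\notin Y\text{ and }v\text{ is critical in }S\setminus Y]
\leq\frac{sq}{1-q}\leq\frac1{11}.
\]
Since $1/3+1/11<1/2$, this proves~(\ref{expose}).

Now suppose that the lemma fails for $\pi$, and consider
\[
F=\sum_B\pi(B)\,q^{-|B|}\,\mathbf{1}[Y\text{ exposes }B].
\]
By~(\ref{expose}), $\bbE[F]\geq1/2$. If $Y$ exposes both $B$ and $B'$, then
$B\cup B'\subseteq Y$ and $|B\cap B'|\geq|N(Y)|\geq|B|/2$. Grouping the blocks
$B'$ according to $A=B\cap B'$, and using $800sq>64$, we obtain
\[
\bbE[F^2]\leq\sum_B\pi(B)
\sum_{\substack{A\subseteq B\\|A|\geq|B|/2}}q^{-|A|}(800s)^{-|A|}
<\sum_B\pi(B)\,2^{|B|}\,64^{-|B|/2}\leq\frac14 .
\]
This contradicts $\bbE[F^2]\geq\bbE[F]^2$.
\end{proof}

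\begin{theorem}[Coefficient growth]\label{growth}
If $s(f)\leq s$, then for every record $S$ and every $k\geq0$,
\[
w_k(S):=\sum_{R\subseteq S,\ |R|=k}|c_S(R)|\leq(1600s)^k .
\]
\end{theorem}
\begin{proof}
We use induction on $k$, for all records at once. We have
$w_0(S)=f(S)\leq1$. Let $k\geq1$ and suppose $w_k(S)>0$. Draw a set $R$ of
size $k$ with probability $|c_S(R)|/w_k(S)$. It contains a block, since
otherwise the alternating sum defining $c_S(R)$ would vanish. Choose a minimal
block inside it. By Lemma~\ref{spread}, some nonempty $A$ lies in that block,
and hence in $R$, with probability more than $(800s)^{-|A|}$. That is,
\[
w_k(S)\leq(800s)^{|A|}
\sum_{R'\subseteq S\setminus A,\ |R'|=k-|A|}|c_S(A\cup R')|.
\]
From~(\ref{coefficients}) we have
$c_S(A\cup R')=\sum_{X\subseteq A}(-1)^{|A\setminus X|}c_{S\setminus X}(R')$.
So by the induction hypothesis the last sum is at most
$2^{|A|}(1600s)^{k-|A|}$, which gives the claim.
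\end{proof}

Only the constant can be improved. If $S$ consists of $k$ disjoint groups of
$s$ facts, and $f$ asks whether some group is intact, then $s(f)=s$ and
$w_k(S)=s^k$.

We will use two further properties. The first shrinks a record without
changing its value.

\begin{lemma}\label{shrink}
If $s(f)\leq s$ and $A\subseteq S\in\calW$, then $f(A\cup T)=f(S)$ for some
$T\subseteq S\setminus A$ with $|T|\leq s$.
\end{lemma}
\begin{proof}
Take $T\subseteq S\setminus A$ minimal with $f(A\cup T)=f(S)$. Every fact of
$T$ is critical in $A\cup T$.
\end{proof}

The second bounds the number of nearly disjoint blocks, whatever their sizes.
For ordinary sensitivity and disjoint blocks of bounded size, a bound of this
kind was given by Kenyon and Kutin (2004).

\begin{lemma}\label{blocks}
For all $s$ and $r$ there is an integer $b(s,r)$ with the following property.
If $f$ is Boolean, $s(f)\leq s$, and $B_1,\ldots,B_m$ are blocks of $S$ such
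that each fact lies in at most $r$ of them, then $m<b(s,r)$.
\end{lemma}
\begin{proof}
Assume $m\geq1$. Let $S'\subseteq S$ be minimal subject to $f(S')=f(S)$ and
$f(S'\setminus B_i)=f(S\setminus B_i)$ for all $i$. Each fact of $S'$ is
critical in one of these $m+1$ records, so $|S'|\leq2sm$. The sets
$B_i\cap S'$ are blocks of $S'$ of total size at most $2rsm$, so at least
$m/2$ of them have size at most $4rs$. By~(\ref{coefficients}), each of these
contains a nonempty $R$ with $c_{S'}(R)\neq0$, and each such $R$ serves at
most $r$ indices $i$. The coefficients are integers, so Theorem~\ref{growth}
gives $m\leq2r\sum_{k=1}^{4rs}(1600s)^k$.
\end{proof}

\subsection{Relational Queries}
We now prove part (iii) of Theorem~\ref{main}. The main step is to show that
the value of the query cannot change infinitely often as facts are added. We
will cut a small neighborhood of a critical fact away from the rest of its
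record. If the record contains many copies of that neighborhood, symmetry then
produces too many critical facts.

We say that a fact \emph{mentions} a set of names if it contains one of them.
The following lemma makes the cut, allowing the two sides to share only the
names in a given set $Y$.

\begin{lemma}\label{cut}
Let $g$ be a Boolean query on the subsets of a finite set $S$ of relational
facts, not necessarily invariant under renaming, with $s(g)\leq s$. Let $Y$ be
a set of names, and let $X_0$ be a set of at most $r$ names outside $Y$. Then
there are sets of names $X_0\subseteq X\subseteq X'$ disjoint from $Y$, with
$|X'|\leq rs\,b(s,1)$, and sets $P,Q\subseteq S$ with $g(P\cup Q)=g(S)$, such
that
\begin{itemize}
\item every fact of $P$ mentions $X$ and has all of its names in $X\cup Y$;
\item no fact of $Q$ mentions $X$; and
\item $Q$ contains every fact of $S$ that does not mention $X'$.
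\end{itemize}
\end{lemma}
\begin{proof}
Let $b=b(s,1)$ and $S^{(0)}=S$. For $i=0,\ldots,b-1$ we proceed as follows.
Let $N_i$ consist of the facts of $S$ that mention $X_i$ but none of
$X_0,\ldots,X_{i-1}$. By Lemma~\ref{shrink}, choose $T_i\subseteq N_i$ with
$|T_i|\leq s$ such that $S^{(i+1)}=(S^{(i)}\setminus N_i)\cup T_i$ has the
same value as $S^{(i)}$. Let $X_{i+1}$ consist of the names in $T_i$ that lie
outside $Y\cup X_0\cup\cdots\cup X_i$. There are at most $rs$ of them.

The sets $N_i$ are pairwise disjoint, and $S^{(b)}\cap N_i=T_i$. By
Lemma~\ref{blocks}, some $T_i$ is not a block of $S^{(b)}$. For this $i$, take
\begin{gather*}
X=X_0\cup\cdots\cup X_i,\qquad X'=X_0\cup\cdots\cup X_{b-1},\\
P=T_0\cup\cdots\cup T_{i-1},\qquad Q=S^{(b)}\setminus(P\cup T_i).
\end{gather*}
Then $g(P\cup Q)=g(S^{(b)})=g(S)$. The first property holds by construction.
The second holds because every fact of $S$ that mentions $X$ lies in
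$N_0\cup\cdots\cup N_i$. The third holds because a fact that does not mention
$X'$ lies in no $N_j$.
\end{proof}

An \emph{alternating chain} is a sequence of records
$\emptyset=H_0\subset H_1\subset\cdots$ with $f(H_j)\neq f(H_{j-1})$ for every
$j\geq1$. Its length is the number of steps.

\begin{lemma}\label{chain}
A relational Boolean query with $s(f)\leq s<\infty$ has no infinite
alternating chain.
\end{lemma}
\begin{proof}
Suppose there is one, and let $\Gamma$ be its union. Every finite subset of
$\Gamma$ is a record. Put
\[
K=2rs\,b(2s,1),\qquad \ell=b(2s,r)+r,\qquad M=K+2rs+s.
\]

We first separate the configurations that recur in $\Gamma$ from those that do
not. Let $Y$ be a finite set of names containing the constants. A \emph{petal}
over $Y$ is a nonempty subset of $\Gamma$ in which every fact contains a name
outside $Y$, and in which at most $K$ such names occur altogether. We call
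these its \emph{private} names. Two petals have the same \emph{type} if a
renaming that fixes $Y$ pointwise carries one to the other. There are finitely
many types. A type is \emph{frequent} if it has infinitely many petals with
pairwise disjoint sets of private names.

For each type that is not frequent, take a maximal family of its petals with
pairwise disjoint sets of private names. These families are finite. Let $Y^+$
consist of $Y$ and all of their private names. By maximality, every petal over
$Y$ with no private name in $Y^+$ has a frequent type. Now let $Y_0$ be the
set of constants, and put $Y_{j+1}=Y_j^+$ for $0\leq j<\ell$.

Next we choose a critical fact late in the chain. Let $A\subseteq\Gamma$ be a
finite set that contains every fact of $\Gamma$ whose names all lie in
$Y_\ell$. For each $j<\ell$ and each frequent type over $Y_j$, let $A$ also
contain $M$ \emph{reserved} petals of that type, whose sets of private names
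are pairwise disjoint and avoid $Y_\ell$. Some $H_i$ contains $A$. By adding
the facts of $H_{i+1}\setminus H_i$ one at a time, we find a finite $S$ with
$A\subseteq S\subseteq\Gamma$ and a fact $v\in\Gamma\setminus S$ such that
$f(S+v)\neq f(S)$. Since $v\notin A$, it contains a name outside $Y_\ell$.
Define
\[
g(Z)=f(Z+v)\oplus f(Z)\qquad\text{for }Z\subseteq S.
\]
Then $g(S)=1$ and $s(g)\leq2s$.

Let $B_j$ consist of the facts of $S$ that mention the layer
$Y_{j+1}\setminus Y_j$. Each fact mentions at most $r$ layers. By
Lemma~\ref{blocks} and the choice of $\ell$, there is a $j<\ell$ such that
$g(S\setminus B_j)=1$ and $v$ does not mention $Y_{j+1}\setminus Y_j$. Note
that the reserved petals over $Y_j$ are contained in $S\setminus B_j$.

Apply Lemma~\ref{cut} to $g$ and $S\setminus B_j$, with $Y=Y_j$ and with $X_0$
the set of names of $v$ outside $Y_j$. We obtain $X,X',P,Q$ with $|X'|\leq K$
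and $g(P\cup Q)=1$. The set $P+v$ is a petal over $Y_j$ whose private names
lie in $X$. None of its facts mentions $Y_{j+1}\setminus Y_j$, so its type is
frequent. At least $M-K$ of the reserved petals of this type have no private
name in $X'$, and these are contained in $Q$. Let $A'$ be their union. By
Lemma~\ref{shrink}, there is $T\subseteq Q$ with $|T|\leq2s$ and
$g(P\cup A'\cup T)=1$. In other words, $v$ is critical for $f$ in
\[
U=(P+v)\cup A'\cup T.
\]

At least $M-K-2rs=s$ of the petals making up $A'$ have no private name that
occurs in $T$. Let $P'$ be one of them. The private names of $P'$ occur
nowhere else in $U$. The same is true of the private names of $P+v$, since $Q$
does not mention $X$. As the two petals have the same type, exchanging their
corresponding private names is a renaming that maps $U$ to itself and sends
$v$ into $P'$. So $P'$ contains a critical fact of $U$. Together with $v$,
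this gives $s+1$ distinct critical facts, a contradiction.
\end{proof}

\begin{theorem}\label{relational}
A relational Boolean query has finite deletion sensitivity if and only if it
is a Boolean combination of finitely many pattern queries.
\end{theorem}
\begin{proof}
A combination of the pattern queries of $P_1,\ldots,P_k$ has deletion
sensitivity at most $\sum_i|P_i|$.

Conversely, let $s(f)\leq s$. Call an alternating chain \emph{tight} if each
step adds at most $s$ facts. Given any finite alternating chain $(H_j)$,
repeated use of Lemma~\ref{shrink} gives a tight one $(H_j')$ of the same
length with $H_j'\subseteq H_j$. Fix an enumeration of the non-constant names.
After a renaming, the $j$th record of a tight chain uses only the constants
and the first $rsj$ other names, for every $j$. Such chains form a finitely
branching tree. By K\"onig's lemma and Lemma~\ref{chain}, the lengths of all
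alternating chains are bounded by some $k^*$.

We finish with the usual normal form for bounded alternation. Let
$\alpha(S)\leq k^*$ be the greatest length of an alternating chain of subsets
of $S$. The last record of a longest chain has value $f(S)$, or else we could
append $S$. Hence $f(S)\equiv f(\emptyset)+\alpha(S)\pmod 2$. Moreover,
$\alpha(S)\geq k$ if and only if $S$ contains the last record of a tight chain
of length $k$. These records have at most $sk$ facts and are closed under
renaming. So each condition $\alpha(S)\geq k$ is a finite disjunction of
pattern queries, and $f$ is determined by these conditions for $k\leq k^*$.
\end{proof}

\section{Answering Queries From Lossy Examples}

\subsection{Estimating Queries With Few Critical Facts}
We can simulate any retention rate below $p$ by discarding more facts. The
algorithm uses these rates to extrapolate to rate $1$, in a sequence of short
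steps. Put $\Lambda=1600s$ and $a=1/(32\Lambda)$. For $d\geq1$ and
$0\leq i\leq d$, define nodes and weights
\[
u_{d,i}=a\Bigl(1+\frac id\Bigr),\qquad
\lambda_{d,i}=\prod_{\substack{0\leq h\leq d\\h\neq i}}\frac{d+h}{h-i}.
\]
Let $J=\lceil\ln(1/p)/a\rceil$, $d_1=\lceil\log_2(4/\epsilon)\rceil$,
$d_j=5^{j-1}d_1$, and $W=\prod_{j=1}^J\sum_i|\lambda_{d_j,i}|$.

For each lossy example, we draw independent indices $i_1,\ldots,i_J$, where
$i_j=i$ with probability proportional to $|\lambda_{d_j,i}|$. We set
$t=\prod_j(1-u_{d_j,i_j})$, so that $t\leq(1-a)^J\leq p$. We keep each fact of
the example with probability $t/p$, evaluate $f$ on the result, and multiply
by $W\prod_j\operatorname{sign}(\lambda_{d_j,i_j})$. We return the average of
these numbers over $m=\lceil8W^2\epsilon^{-2}\ln(2/\delta)\rceil$ examples.

For the analysis we recall Hoeffding's inequality: the average of $m$
independent, identically distributed variables in $[-W,W]$ differs from its
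mean by more than $\gamma$ with probability at most $2e^{-m\gamma^2/(2W^2)}$.

\begin{theorem}\label{upper}
Let $f:\calW\to[0,1]$ have $s(f)\leq s$, and let
$\epsilon,\delta\in(0,1/2]$. For every $D$, the algorithm returns $\bbE_D[f]$
to within $\epsilon$ with probability at least $1-\delta$. Moreover,
$m\leq(1/\epsilon)^{Cp^{-Cs}}\ln(2/\delta)$ for an absolute constant $C$.
\end{theorem}
\begin{proof}
For a bounded function $g$ on $\calW$, let $(\calL_tg)(S)=\bbE[g(S_t)]$. These
operators do not increase the supremum norm $\|\cdot\|$, and
$\calL_t\calL_{t'}=\calL_{tt'}$. By~(\ref{coefficients}) and
Theorem~\ref{growth},
\[
(\calL_{1-u}f)(S)=\sum_{R\subseteq S}c_S(R)u^{|R|}
=f(S)+\sum_{k\geq1}\gamma_k(S)u^k,
\qquad\text{where }|\gamma_k(S)|\leq\Lambda^k .
\]

We first analyze one step, $\calE_d=\sum_i\lambda_{d,i}\calL_{1-u_{d,i}}$. The
$\lambda_{d,i}$ are the Lagrange weights for evaluating a polynomial of degree
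at most $d$ at $0$ from its values at the nodes. Thus
$\sum_i\lambda_{d,i}u_{d,i}^k$ equals $1$ for $k=0$ and equals $0$ for
$1\leq k\leq d$. Also
\[
|\lambda_{d,i}|=\frac{d}{d+i}\binom{2d}{d}\binom di,
\qquad\text{so}\qquad \sum_i|\lambda_{d,i}|\leq8^d .
\]
Since $\Lambda u_{d,i}\leq1/16$, it follows that
\begin{equation}\label{onestep}
\|f-\calE_df\|\leq8^d\sum_{k>d}16^{-k}\leq2^{-d}.
\end{equation}

Next we compose the steps. We have the telescoping identity
\[
f-\calE_{d_1}\cdots\calE_{d_J}f
=\sum_{j=1}^J\calE_{d_1}\cdots\calE_{d_{j-1}}(f-\calE_{d_j}f).
\]
As $d_1+\cdots+d_{j-1}=(d_j-d_1)/4$, the $j$th term has norm at most
\[
8^{(d_j-d_1)/4}\,2^{-d_j}=2^{-(5^{j-1}+3)d_1/4}\leq2^{-jd_1}.
\]
The whole sum therefore has norm at most $2^{1-d_1}\leq\epsilon/2$.

Expanding the product of operators shows that each number averaged by the
algorithm has mean exactly $\bbE_D[\calE_{d_1}\cdots\calE_{d_J}f]$. It lies in
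$[-W,W]$, so Hoeffding's inequality bounds the sampling error by $\epsilon/2$
with probability $1-\delta$. Finally,
$W\leq8^{d_1+\cdots+d_J}\leq(8/\epsilon)^{5^J}$ and
$5^J\leq5p^{-(\ln5)/a}$, which gives the bound on $m$.
\end{proof}

The thinned records and their weights do not depend on $f$, so they can serve
as a knowledge base for later queries. Two Boolean queries of deletion
sensitivity at most $s$ that agree on all records of at most $2s$ facts are
equal, by Lemma~\ref{shrink} applied to their exclusive-or with $A=\emptyset$
(compare Gopalan et al.\ 2016a). So if there are $N$ possible facts, there are
at most $2^{(N+1)^{2s}}$ such queries. By a union bound, a sample larger by a
factor of $O((N+1)^{2s})$ answers all of them at once.

\subsection{Queries With Many Critical Facts}
For the lower bound we use the duality between polynomial approximation and
distributions with matching moments, as in Bogdanov et al.\ (2016). We need
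the following classical bound.

\begin{theorem}[Ehlich--Zeller and Rivlin--Cheney; see Nisan and Szegedy 1994]
\label{degree}
Suppose a real polynomial $P$ satisfies $b_1\leq P(j)\leq b_2$ for
$j=0,\ldots,N$, and $|P'(x)|\geq\gamma>0$ for some $x\in[0,N]$. Then $P$ has
degree at least $\sqrt{\gamma N/(\gamma+b_2-b_1)}$.
\end{theorem}

\begin{theorem}\label{lower}
For every $p\in(0,1)$ and $\epsilon<1/2$ there is $c>0$ such that the
following holds for all sufficiently large $s$. Suppose a Boolean query $f$
has $s$ critical facts in $S$. Then estimating $\bbE_D[f]$ to within
$\epsilon$ with probability $2/3$, for all $D$ on the subsets of $S$, requires
$\exp(cs^{1/3})$ lossy examples.
\end{theorem}
\begin{proof}
Let $V$ be the set of critical facts. Let $\varphi(j)$ be the average of
$f(S\setminus X)$ over the $j$-element subsets $X$ of $V$. Then $\varphi$
takes values in $[0,1]$, and $|\varphi(1)-\varphi(0)|=1$. Put
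$d=\lfloor c's^{1/3}\rfloor$ for a small constant $c'$ chosen below, and put
$N=\lceil3d^2/(1-2\epsilon)\rceil$. For large $s$ we have $N\leq s$.

A polynomial within $\epsilon$ of $\varphi$ on $\{0,\ldots,N\}$ has a
derivative of magnitude at least $1-2\epsilon$ somewhere in $[0,1]$. By
Theorem~\ref{degree}, its degree is at least $\sqrt{(1-2\epsilon)N/2}>d$.
Linear programming duality now gives a function $\psi$ on $\{0,\ldots,N\}$
that is orthogonal to all polynomials of degree at most $d$, with
$\sum_j|\psi(j)|=2$ and $\sum_j\psi(j)\varphi(j)>2\epsilon$. Its positive and
negative parts are probability distributions $\nu_0$ and $\nu_1$ with the same
first $d$ moments. For $b\in\{0,1\}$, let $D_b$ draw $j$ from $\nu_b$ and
delete a uniformly random $j$-element subset $X$ of $V$ from $S$. The
expectations of $f$ under $D_0$ and $D_1$ differ by more than $2\epsilon$, so
the estimator distinguishes them with probability $2/3$.

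We now compare their lossy examples. The surviving facts outside $V$ are
independent of those in $V$, and have the same law in both cases. Let
$y\in\{0,1\}^V$ indicate the surviving facts of $V$. As a reference measure,
take the $y_v$ to be independent with mean $p$. The variables
$z_v=(p-y_v)/(1-p)$ then have mean $0$ and variance $\omega=p/(1-p)$. Given
$X$, the density of $y$ is $\prod_{v\in X}(1+z_v)$. Under $D_b$ it is
therefore
\[
h_b=\sum_{A\subseteq V}
\frac{\bbE_{j\sim\nu_b}\binom{j}{|A|}}{\binom{s}{|A|}}\prod_{v\in A}z_v .
\]
The terms with $|A|\leq d$ agree for $b=0$ and $b=1$, and the products are
orthogonal. Using $\binom Nk\leq(eN/k)^k$ and $\binom sk\geq(s/k)^k$, we find
\[
\bbE[(h_0-h_1)^2]\leq\sum_{k=d+1}^N\omega^k\frac{\binom Nk^2}{\binom sk}
\leq\sum_{k>d}\Bigl(\frac{\omega e^2N^2}{ks}\Bigr)^k .
\]
Since $N^2/d=O(d^3)$, we can choose $c'$ so that the base is at most $1/4$ for
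all $k>d$. The sum is then at most $4^{-d}$. By Cauchy--Schwarz, the two laws
of a lossy example are within total variation distance $2^{-d}$. So
distinguishing them with probability $2/3$ takes at least $2^d/3$ examples.
\end{proof}

It remains to rule out queries whose number of critical facts grows very
slowly with the size of the record.

\begin{proof}[Proof of Theorem~\ref{main}]
Parts (i) and (iii) are Theorems~\ref{upper} and~\ref{relational}. For (ii),
start from a record with as many critical facts as we like. Among its subsets,
choose $S'$ with the largest number $s$ of critical facts, and let $V$ be the
set of these facts. Let $S$ be minimal subject to $V\subseteq S\subseteq S'$,
$f(S)=f(S')$, and $f(S-v)=f(S'-v)$ for all $v\in V$. Every fact of $V$ is
critical in $S$, so by the choice of $s$ no other fact is. By minimality, each
fact of $S\setminus V$ must then be critical in $S-v$ for some $v\in V$. Hence
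$n=|S|$ satisfies $s\leq n\leq s+s^2$. Thus $s\geq\sqrt{n/2}$, and
Theorem~\ref{lower} gives the bound.
\end{proof}

\paragraph{Weaknesses.}
The exponent in Theorem~\ref{upper} grows exponentially with $s$, and this
cannot be avoided. Consider estimating the probability of the all-zero string,
in unbounded dimension, when each bit is seen with probability $q<1/2$.
Polyanskiy, Suresh, and Wu (2017, Theorem 1) show that root-mean-square error
$\epsilon<1/e$ requires
$\Omega\bigl((e\epsilon\ln(1/\epsilon))^{-2(1-q)/q}\bigr)$ samples. Now
replace each bit by a group of $s$ uniformly random bits with that parity, and
ask whether some fully observed group has odd parity. This query has deletion
sensitivity $s$. A group that loses a fact reveals nothing about its parity,
so its lossy examples can be simulated from samples with $q=p^s$. The exponent
is therefore at least $2(p^{-s}-1)$ when $p^s<1/2$.

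Two restrictions of the model should also be kept in mind. We undo only the
independent loss, and any earlier masking remains part of $D$. Furthermore,
the lower bound uses the fact that a lost fact looks the same as one that was
never recorded. If all records are promised to be complete assignments, the
algorithm applies to any query with an extension of bounded deletion
sensitivity to partial assignments, but we do not claim a converse.

\section{Directions for Future Work}
The first question left open is a classification under that promise, in which
the reasoner knows exactly which values were lost. A second concerns the rates
on the intractable side. For monotone queries we may take $S$ to be a minimal
true record, and Theorem~\ref{lower} then gives $\exp(\Omega(n^{1/3}))$. We do
not know whether the exponent $1/6$ can be raised to $1/3$ in general.
Finally, Lemma~\ref{blocks} bounds the number of disjoint blocks by
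$(2s)^{O(s)}$. A polynomial bound would be a one-directional strengthening of
the sensitivity theorem.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved bounds for the
sunflower lemma. \emph{Annals of Mathematics} 194(3).

Amarilli, A., and Ceylan, \.{I}. \.{I}. 2020. A dichotomy for
homomorphism-closed queries on probabilistic graphs. In \emph{ICDT}.

Belle, V., and Juba, B. 2019. Implicitly learning to reason in first-order
logic. In \emph{NeurIPS}.

Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded
indistinguishability and the complexity of recovering secrets. In
\emph{CRYPTO}.

Cook, J. R., and Stefanski, L. A. 1994. Simulation-extrapolation estimation in
parametric measurement error models. \emph{Journal of the American Statistical
Association} 89.

Dalvi, N., and Suciu, D. 2012. The dichotomy of probabilistic inference for
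unions of conjunctive queries. \emph{Journal of the ACM} 59(6).

De, A.; O'Donnell, R.; and Servedio, R. 2017. Sharp bounds for population
recovery. arXiv:1703.01474.

Decatur, S. E., and Gennaro, R. 1995. On learning from noisy and incomplete
examples. In \emph{COLT}.

Dvir, Z.; Rao, A.; Wigderson, A.; and Yehudayoff, A. 2012. Restriction access.
In \emph{ITCS}.

Erd\H{o}s, P. 1963. On a problem in graph theory. \emph{Mathematical Gazette}
47.

Ge, L., and Juba, B. 2026. Query-driven learning for lifted reasoning.
arXiv:2610.34747.

Ge, L.; Juba, B.; Nilsson, K.; and Shao, A. 2026. Lifted relational
probabilistic inference via implicit learning. arXiv:2602.14890.

Goel, S.; Kane, D. M.; and Klivans, A. R. 2019. Learning Ising models with
independent failures. arXiv:1902.04728.

Gopalan, P.; Nisan, N.; Servedio, R.; Talwar, K.; and Wigderson, A. 2016a.
Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity
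functions. In \emph{ITCS}.

Gopalan, P.; Servedio, R.; Tal, A.; and Wigderson, A. 2016b. Degree and
sensitivity: Tails of two distributions. arXiv preprint.

Huang, H. 2019. Induced subgraphs of hypercubes and a proof of the sensitivity
conjecture. \emph{Annals of Mathematics} 190(3).

Juba, B. 2013a. Implicit learning of common sense for reasoning. In
\emph{IJCAI}.

Juba, B. 2013b. PAC quasi-automatizability of resolution over restricted
distributions. arXiv:1304.4633.

Juba, B. 2018. Polynomial-time probabilistic reasoning with partial
observations via implicit learning in probability logics. arXiv preprint.

Kenyon, C., and Kutin, S. 2004. Sensitivity, block sensitivity, and
$\ell$-block sensitivity of Boolean functions. \emph{Information and
Computation} 189(1).

Khardon, R., and Roth, D. 1997. Learning to reason. \emph{Journal of the ACM}
44(5).

Knop, A.; Lovett, S.; McGuire, S.; and Yuan, W. 2021. Log-rank and lifting for
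AND-functions. In \emph{STOC}.

Meliou, A.; Gatterbauer, W.; Moore, K. F.; and Suciu, D. 2010. The complexity
of causality and responsibility for query answers and non-answers.
\emph{Proceedings of the VLDB Endowment} 4(1).

Michael, L. 2010. Partial observability and learnability. \emph{Artificial
Intelligence} 174(11).

Moitra, A., and Saks, M. 2013. A polynomial time algorithm for lossy
population recovery. In \emph{FOCS}.

Mossel, E.; Niles-Weed, J.; Sun, N.; and Zadik, I. 2022. A second moment proof
of the spread lemma. arXiv preprint.

Nisan, N., and Szegedy, M. 1994. On the degree of Boolean functions as real
polynomials. \emph{Computational Complexity} 4.

Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of
population recovery. In \emph{COLT}. arXiv:1702.05574.

}
\end{document}
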